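\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Kf}{\mathbf{K}}
\newcommand{\Zf}{\mathbf{Z}}
\newcommand{\Df}{\mathbf{D}}
\newcommand{\Sf}{\mathbf{S}}
\newcommand{\Cf}{\mathbf{C}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\sat}{\mathrm{sat}}

\title{\bf Verification of Lipschitz neural network control loops: exact certificates of global exponential stability and a sharp growth threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
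Korda gave a sum-of-squares program whose feasibility is sufficient for the stability of a polynomial system controlled by a semialgebraic neural network. This work proves a global converse. First, for globally Lipschitz closed loops, we append a fixed set of lifting variables to the description of the network. The same program, restricted to Lyapunov functions of a prescribed form, is then feasible at some degree \emph{if and only if} the loop is globally exponentially stable. Without these variables it can fail at every degree for a single neuron. Second, we find the limit of such a converse for linear plants and ReLU networks with rational data. The program succeeds whenever the underlying Lyapunov inequalities have a continuous solution of growth $o(\|x\|^2\log\|x\|)$, whereas no sound algorithm succeeds on all loops having a solution of growth $O(\|x\|^2\log\|x\|)$. Finally, for globally Lipschitz, globally exponentially stable loops with unconstrained disturbances, we obtain semidefinite bounds converging to the $\ell_2$ gain, defined with a quadratic allowance for the initial state.
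\end{abstract}

\section{Introduction}
Before a neural network is placed in a safety-critical feedback loop, one would like a proof that the loop is stable. Korda~\cite{korda}, building on~\cite{kj}, showed how to search for such a proof by semidefinite programming (SDP) when the plant is polynomial and the network is semialgebraic. The graph of the network is described by polynomial constraints with lifting variables, and the Lyapunov function is a polynomial in the state, the input and these variables. His main result~\cite[Theorems~1 and~2]{korda} is that feasibility implies global attractivity, and global asymptotic stability under a continuity assumption on the network and the lifting variables.

That result is one-sided. The converse in~\cite[Theorem~4]{korda} is confined to compact sets, does not produce a sum-of-squares (SOS) certificate, and assumes a $C^2$ Lyapunov function, whose existence under exponential stability was left open. We show that such a function need not exist, and that the SDP can be infeasible at every degree for a deadbeat loop with one neuron. The obstruction, however, lies in the description of the network. For globally Lipschitz closed loops, adjoining the direction and the compactified length of the state, with correspondingly rescaled signals, makes the test exact for global exponential stability. The test still involves one time step and a fixed list of variables; only the degree grows.

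One may then ask how much of asymptotic stability such a converse can cover. For linear plants and ReLU networks with rational data we give a sharp answer in terms of the growth of the Lyapunov function. The threshold is $\|x\|^2\log\|x\|$.

The closest work we know is the extension of~\cite{korda} in~\cite{ddo}, whose conditions remain sufficient only and retain a continuity assumption. Tests based on quadratic constraints~\cite{yin,noori} are likewise sufficient conditions. For polynomial vector fields, converse results are known on bounded sets~\cite{peet,pp} and, with rational Lyapunov functions, for homogeneous systems~\cite{ae}, while global polynomial Lyapunov functions may fail to exist~\cite{akp,zzg}. We borrow approximation on the sphere from~\cite{ae}, the use of homogeneous limits at both zero and infinity from~\cite{apa}, and compactification by an extra variable from~\cite{pv}. Our contributions are the following:
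\begin{itemize}
\item A necessary and sufficient SOS condition for global exponential stability of globally Lipschitz semialgebraic loops, which also gives the exact decay rate (Theorem~\ref{thm:exact}). To accommodate it, the continuity assumption of~\cite{korda} is weakened to boundedness near the origin (Theorem~\ref{thm:suff}).
\item Matching negative and positive results at the growth $\|x\|^2\log\|x\|$, for linear plants and ReLU networks with rational data (Theorems~\ref{thm:hard} and~\ref{thm:gap}).
\item Convergent SDP bounds on the $\ell_2$ gain with a quadratic initial-state term, for globally Lipschitz, globally exponentially stable loops with unconstrained disturbances (Theorem~\ref{thm:gain}).
\end{itemize}

\section{Problem setting}
We study the closed loop
\begin{equation}\label{eq:cl}
x^+=F(x):=f(x,\psi(x)),\qquad x\in\Rb^n,
\end{equation}
where the plant $f$ is polynomial and the network $u=\psi(x)$ is semialgebraic. Trajectories are denoted by $x_k=F^k(x_0)$ and the Euclidean norm by $\|\cdot\|$. A \emph{description} of $\psi$ is a pair of polynomial vectors $g,h$ such that
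\[
\Zf=\{\zeta=(x,u,\lambda)\mid g(\zeta)\ge0,\ h(\zeta)=0\}
\]
projects onto the graph of $\psi$. The entries of $\lambda$ are the lifting variables. One step of the loop is represented by
\[
\Kf=\{(\zeta,\zeta^+)\in\Zf\times\Zf\mid x^+=f(x,u)\}.
\]

\begin{example}[Standard description]\label{ex:standard}
For a feedforward ReLU network, let $\lambda$ collect the outputs of the hidden neurons. A neuron with input $z_i$ contributes $\lambda_i\ge0$, $\lambda_i-z_i\ge0$ and $\lambda_i(\lambda_i-z_i)=0$. Here $z_i$ is affine in the preceding layer, and $u$ is affine in the last hidden layer.
\end{example}

The global converse will use the following assumption.

\begin{assumption}\label{as:lip}
The map $F$ is globally Lipschitz and $F(0)=0$.
\end{assumption}

The Lipschitz condition holds for every linear plant with Lipschitz activations. These include the ReLU, the leaky ReLU, the saturation, and the semialgebraic substitutes for $\tanh$ and softplus in~\cite{ddo}. It fails for many nonlinear plants, for which we only obtain the result on compact sets in Remark~\ref{rem:compact}.

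We now construct the new description. By \emph{polar coordinates} of $v\in\Rb^d$ we mean variables $(\rho,\theta,t)\in\Rb\times\Rb^d\times\Rb$ subject to
\begin{equation}\label{eq:polar}
v=\rho^2\theta,\qquad \|\theta\|^2=1,\qquad t(1+\rho^2)=1.
\end{equation}
The pair $(\theta,t)$ lies in the compact cylinder
\[
\Df=\{(\theta,t)\mid \|\theta\|^2=1,\ t(1-t)\ge0\},
\]
whose dimension will be clear from the context. Points with $0<t<1$ correspond to the nonzero vectors $v=r\theta$, where $r=(1-t)/t$. The ends $t=1$ and $t=0$ represent the origin and infinity.

\begin{lemma}\label{lem:ext}
Consider a bounded semialgebraic map on $\Df\cap\{0<t<1\}$ that is Lipschitz in $\theta$, with a constant independent of $t$. It extends continuously to $\Df$, and the graph of the extension is compact and semialgebraic.
\end{lemma}
\begin{proof}
For fixed $\theta$, each component is a bounded semialgebraic function of $t$. It is therefore monotone near both ends and has limits there. The limits inherit the Lipschitz constant in $\theta$. Continuity in $t$ and the uniform Lipschitz bound in $\theta$ give joint continuity. The new graph is the closure of the old one.
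\end{proof}

Let $H$ be a globally Lipschitz semialgebraic map on $\Rb^d$ with $H(0)=0$. Lemma~\ref{lem:ext} applies to $H(r\theta)/r$; call the extension $\hat H$. Choose polynomial vectors $\hat g,\hat h$ in $\omega=(\theta,t,\eta,\mu)$ such that $\{\hat g\ge0,\ \hat h=0\}$ projects onto the graph $\{\eta=\hat H(\theta,t),\ (\theta,t)\in\Df\}$, and such that one entry of $\hat g$ is $R-\|\omega\|^2$ for a constant $R$.

Such a choice always exists. By the finiteness theorem~\cite[Theorem~2.7.2]{bcr}, a closed semialgebraic set is a finite union of sets $\{q_{ij}\ge0\ \forall j\}$. One can thus take $\mu_i^2=\mu_i$, $\sum_i\mu_i=1$ and $\mu_iq_{ij}\ge0$, with $R$ large. The relation $z=H(v)$ is then equivalent to the solvability of~\eqref{eq:polar} together with
\begin{equation}\label{eq:graph}
z=\rho^2\eta,\qquad \hat g(\omega)\ge0,\qquad \hat h(\omega)=0.
\end{equation}

\begin{definition}[Polar description]
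Under Assumption~\ref{as:lip}, a polar description is obtained from a description of $\psi$ by appending the lifting variables $(\rho,\omega)$ and the constraints~\eqref{eq:polar}, \eqref{eq:graph} with $H=F$, $v=x$ and $z=f(x,u)$.
\end{definition}

In the main case of interest it can be read off from the weights.

\begin{example}[Linear plant and ReLU network]\label{ex:polar}
Let $f(x,u)=Ax+Bu$ and $F(0)=0$. Introduce one variable $\mu_i$ for each hidden neuron. Let $c_i$ be the input of this neuron at $x=0$. Let $\nu_i$ be its row of weights applied to the variables $\mu$ of the preceding layer, or to $\theta$ in the first layer. Impose $a_i\ge0$, $b_i\ge0$ and $a_ib_i=0$, where
\[
(a_i,b_i)=\begin{cases}
\big(\mu_i,\ \mu_i-\nu_i\big), & c_i=0,\\
\big(\mu_i,\ (1-t)(\mu_i-\nu_i)-tc_i\big), & c_i<0,\\
\big((1-t)\mu_i+tc_i,\ \mu_i-\nu_i\big), & c_i>0.
\end{cases}
\]
Add $(\theta,t)\in\Df$ and $\eta=A\theta+BW\mu_{\rm last}$, with $W$ the output weight matrix.

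For $t<1$, the unique solution is
\[
\mu_i=\relu\Big(\nu_i+\frac{tc_i}{1-t}\Big)-\relu\Big(\frac{tc_i}{1-t}\Big).
\]
For $t=1$ it is $\relu(\nu_i)$, $0$ and $\nu_i$ in the three cases. In particular $|\mu_i|\le|\nu_i|$, which provides $R$. The solution set is a compact graph over $\Df$, hence the graph of a continuous map. For $0<t<1$, induction on the layers gives $\mu_i=(\lambda_i(r\theta)-\lambda_i(0))/r$ and $\eta=F(r\theta)/r$. Therefore $\eta=\hat F(\theta,t)$ on all of $\Df$.

The cost is one variable per neuron and $2n+2$ further variables, with constraints of degree at most three.
\end{example}

\section{Stability analysis}
We use the following standard notions.

\begin{definition}[Stability]
The loop~\eqref{eq:cl} is globally attractive if $x_k\to0$ for every $x_0$. It is globally asymptotically stable if also $\sup_k\|x_k\|\to0$ as $x_0\to0$, and $F(0)=0$. It is globally exponentially stable with rate $\beta\in(0,1)$ if there is $C$ such that $\|x_k\|\le C\beta^k\|x_0\|$ for all $x_0$ and $k$.
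\end{definition}

The Lyapunov inequalities of~\cite{korda} are
\begin{equation}\label{eq:lyap}
V(\zeta^+)-V(\zeta)\le-\|x\|^2,\qquad V(\zeta)\ge0\qquad\text{on }\Kf.
\end{equation}
In a polar description, $\theta=x/\|x\|$ cannot be selected continuously at the origin, so the stability conclusion of~\cite[Theorem~1]{korda} is unavailable. We first show that boundedness is enough.

\begin{theorem}\label{thm:suff}
Let a continuous $V$ satisfy~\eqref{eq:lyap}. Suppose that some selection $\zeta(x)=(x,\psi(x),\lambda(x))\in\Zf$ is bounded near $x=0$, or that $V$ depends on $x$ only. Then~\eqref{eq:cl} is globally asymptotically stable.
\end{theorem}
\begin{proof}
Put $\tilde V(x)=V(\zeta(x))$, using any selection in the second case. As in~\cite{korda}, summation gives
\begin{equation}\label{eq:sum}
\sum_{k<N}\|x_k\|^2\le\tilde V(x_0)-\tilde V(x_N)\le\tilde V(x_0),
\end{equation}
so $x_k\to0$. If $\tilde V$ is continuous at the origin, letting $N\to\infty$ gives $\sum_k\|x_k\|^2\le\tilde V(x_0)-\tilde V(0)$, which proves the theorem. This settles the second case.

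In the first case, let $\Zf_0=\Zf\cap\{x=0\}$. Since $\Zf$ is closed, every accumulation point of $\zeta(x)$ as $x\to0$ lies in $\Zf_0$, where $u=\psi(0)$. By boundedness, $\psi$ and $F$ are continuous at the origin, and so $F(0)=\lim_kF(x_k)=0$. Hence $\Zf_0\times\Zf_0\subset\Kf$. Applying~\eqref{eq:lyap} to a pair in both orders shows that $V$ is constant on $\Zf_0$. Boundedness and the continuity of $V$ now give $\tilde V(x)\to\tilde V(0)$ as $x\to0$.
\end{proof}

\begin{remark}
Passing to a polar description preserves the boundedness hypothesis. The hypothesis cannot simply be dropped. If $f(x,u)=u$ and $\psi$ is the indicator function of $(0,1)$, then $V=x^2+u^2$ satisfies~\eqref{eq:lyap} and the origin is unstable.
\end{remark}

\subsection{Exact semidefinite programming verification}
For a set $\Sf$ given by a list of constraints $g_i\ge0$, $h_j=0$, write
\[
\Qc(\Sf)=\Big\{\sigma_0+\sum_i\sigma_ig_i+\sum_j\pi_jh_j\ \Big|\ \sigma_i\text{ SOS},\ \pi_j\text{ polynomial}\Big\}.
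\]
Putinar's theorem~\cite{putinar} states that if $\Qc(\Sf)$ contains a constant minus the sum of the squares of all variables, then it contains every polynomial that is strictly positive on $\Sf$.

For $\alpha\in(0,1]$, consider the problem of finding a polynomial $V$ with
\begin{equation}\label{eq:sos}
\alpha^2V(\zeta)-V(\zeta^+)-\|x\|^2\in\Qc(\Kf),\qquad V\in\Qc(\Zf).
\end{equation}
Bounding all degrees turns it into an SDP. For $\alpha=1$ it is the program of~\cite{korda}. With the standard description, that program is not exact.

\begin{example}[Failure at every degree]\label{ex:fail}
Let $n=2$ and consider the loop
\[
(a,b)^+=(b,u),\qquad u=-2\,\relu(a).
\]
Here $F$ is Lipschitz and $F^4=0$, so the loop is globally exponentially stable. Suppose that a $C^2$ function $V(x,u,\lambda)$ satisfies~\eqref{eq:lyap} for the standard description, and put $v(s)=V((0,s),0,0)$. Every trajectory ends at the origin, so $v\ge v(0)$. Thus $v(s)=v(0)+cs^2+o(s^2)$ with $c\ge0$. For $s>0$, the steps $(0,s)\mapsto(s,0)\mapsto(0,-2s)$ give $v(-2s)\le v(s)-2s^2$. Hence $4c\le c-2$, a contradiction. In particular, global exponential stability does not imply~\cite[Assumption~1]{korda}.
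\end{example}

With a polar description we can use the polynomials
\begin{equation}\label{eq:form}
V=\|x\|^2\,p(\theta,t).
\end{equation}
Each of them defines a continuous function of the state, which we also write as $V(x)$. It vanishes at the origin and equals $\|x\|^2p\big(x/\|x\|,1/(1+\|x\|)\big)$ elsewhere. The following is our main result.

\begin{theorem}\label{thm:exact}
Let Assumption~\ref{as:lip} hold, fix a polar description, and let $\alpha\in(0,1]$. The following are equivalent:
\begin{enumerate}
\item The loop~\eqref{eq:cl} is globally exponentially stable with some rate $\beta<\alpha$.
\item The program~\eqref{eq:sos} has a solution of the form~\eqref{eq:form}.
\end{enumerate}
\end{theorem}

Thus $\alpha=1$ characterizes global exponential stability, and the infimum of the admissible $\alpha$ is the exact decay rate. Since constraints were only appended, every solution of~\eqref{eq:sos} for the original description also remains a solution for the polar one.

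Putinar's theorem does not apply to~\eqref{eq:sos} directly, because $\Kf$ is unbounded and the polynomial to be certified vanishes at $x=0$. The next lemma removes both difficulties. It is stated so as to serve in Section~\ref{sec:perf} as well.

\begin{lemma}\label{lem:cert}
Let $H$ be globally Lipschitz and semialgebraic, with $H(0)=0$. Let $\Sf$ be defined by~\eqref{eq:polar}, \eqref{eq:graph} and by polar coordinates $(\rho_j,\theta_j,t_j)$ of two subvectors $v_1,v_2$ of $(v,z)$. Let
\[
q=q_0(v,z)+\sum_{j=1}^2\|v_j\|^2p_j(\theta_j,t_j),
\]
where $q_0$ is a quadratic form and $p_1,p_2$ are polynomials. If $q\ge\epsilon\|v\|^2$ on $\Sf$ for some $\epsilon>0$, then $q\in\Qc(\Sf)$.
\end{lemma}
\begin{proof}
Let $a_j$ be the subvector of $(\theta,\eta)$ corresponding to $v_j$, and put $s_j=\theta_j^\top a_j$. In the variables $(\omega,\theta_1,t_1,\theta_2,t_2)$, define a set $\Cf$ by $\hat g\ge0$, $\hat h=0$ and, for $j=1,2$,
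\begin{gather*}
\|\theta_j\|^2=1,\qquad t_j(1-t_j)\ge0,\qquad s_j\ge0,\\
s_j^2=\|a_j\|^2,\qquad t_j\big(t+(1-t)s_j\big)=t.
\end{gather*}
Let $\hat q=q_0(\theta,\eta)+\sum_j\|a_j\|^2p_j(\theta_j,t_j)$.

We first show that $\hat q\ge\epsilon$ on $\Cf$. On this set $\eta=\hat H(\theta,t)$, so $a_j$ is a continuous function of $(\theta,t)\in\Df$. Where $a_j\ne0$, the constraints force
\begin{equation}\label{eq:forced}
\theta_j=\frac{a_j}{\|a_j\|},\qquad t_j=\frac{t}{t+(1-t)\|a_j\|}.
\end{equation}
Where $a_j=0$, the term $\|a_j\|^2p_j$ vanishes. Since $p_j$ is bounded on the cylinder, this term is a continuous function of $(\theta,t)\in\Df$ alone, and hence so is $\hat q$. For $0<t<1$, take $v=r\theta$ and $z=H(v)$. Then $v_j=ra_j$, and when $a_j\neq0$, \eqref{eq:forced} reads $\theta_j=v_j/\|v_j\|$ and $t_j=1/(1+\|v_j\|)$. Therefore $\hat q=q/r^2\ge\epsilon$. Continuity extends this bound to $t\in\{0,1\}$.

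The set $\Qc(\Cf)$ contains $R-\|\omega\|^2$, $1-\|\theta_j\|^2$ and
\[
1-t_j^2=(1-t_j)^2+2t_j(1-t_j).
\]
Putinar's theorem thus gives a representation of $\hat q$ in $\Qc(\Cf)$.

Multiply this representation by $\rho^4$, and let $\equiv$ denote congruence modulo the ideal generated by the equality constraints of $\Sf$. We have $\rho^2a_j\equiv v_j\equiv\rho_j^2\theta_j$, and hence $\rho^2s_j\equiv\rho_j^2$. Also $1-t\equiv t\rho^2$ and $1-t_j\equiv t_j\rho_j^2$. The four constraints of $\Cf$ that are not constraints of $\Sf$ therefore satisfy
\begin{align*}
t_j(1-t_j)&\equiv(t_j\rho_j)^2,\\
\rho^4s_j&\equiv(\rho\rho_j)^2,\\
\rho^4(s_j^2-\|a_j\|^2)&\equiv\rho_j^4-\rho_j^4=0,\\
t_j\big(t+(1-t)s_j\big)-t&\equiv t\big(t_j(1+\rho_j^2)-1\big)\equiv0.
\end{align*}
Consequently every term of the multiplied representation belongs to $\Qc(\Sf)$. Since $\rho^4\hat q\equiv q$, the lemma follows.
\end{proof}

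\noindent{\bf Proof of Theorem~\ref{thm:exact}:}
Assume the second statement and take $c>\max_\Df|p|$. Then $\|x\|^2\le\alpha^2V(x)$ and $V(x)\le c\|x\|^2$. It follows that $V(F(x))\le(\alpha^2-1/c)V(x)$, which gives the first statement.

Conversely, assume the first statement and choose $N\ge1$ with $C\beta^N\le\alpha^N/2$. We start from the classical finite-sum Lyapunov function (see, e.g.,~\cite{gglw})
\[
U(x)=2\sum_{k<N}\alpha^{-2k-2}\|F^k(x)\|^2.
\]
Telescoping gives
\[
\alpha^2U(x)-U(F(x))=2\|x\|^2-2\alpha^{-2N}\|F^N(x)\|^2\ge\tfrac32\|x\|^2.
\]
Each $F^k$ is Lipschitz, semialgebraic and zero at the origin. By Lemma~\ref{lem:ext}, $U(r\theta)/r^2$ extends to a continuous function $P\ge2$ on $\Df$.

Let $L>0$ be a Lipschitz constant of $F$ and put $\delta=1/(4L^2)$. The Stone--Weierstrass theorem provides a polynomial $p$ with $P<p<P+\delta$ on $\Df$. The function~\eqref{eq:form} satisfies $U\le V\le U+\delta\|x\|^2$, so
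\[
\alpha^2V(x)-V(F(x))-\|x\|^2\ge\tfrac14\|x\|^2.
\]
Apply Lemma~\ref{lem:cert} with $H=F$, $v=v_1=x$ and $z=v_2=x^+$. In the resulting identity, substitute $(\rho,\theta,t)$ for $(\rho_1,\theta_1,t_1)$ and $(\rho^+,\theta^+,t^+)$ for $(\rho_2,\theta_2,t_2)$. Every constraint of $\Sf$ becomes a constraint of $\Kf$, except for $x^+=\rho^2\eta$. That one is the sum of the constraints $x^+=f(x,u)$ and $f(x,u)=\rho^2\eta$. This proves the first inclusion in~\eqref{eq:sos}.

Finally, $p>0$ on $\Df$, so $p\in\Qc(\Df)$ by Putinar's theorem. Since $t(1-t)\equiv(t\rho)^2$ modulo~\eqref{eq:polar}, both $p$ and $V$ are sums of squares modulo~\eqref{eq:polar}. This proves the second inclusion.\hfill$\Box$

\begin{remark}[General polynomial plants]\label{rem:compact}
Let $F$ be only locally Lipschitz, let the loop be globally exponentially stable, and let $\mathbf X$ be compact. Compose each $F^k$ with the projection onto a cube centered at the origin and containing $\mathbf X\cup F(\mathbf X)$. The compositions are globally Lipschitz, so the approximation step above gives $V$ of the form~\eqref{eq:form} with $V(x)\ge\|x\|^2$ and $V(F(x))-V(x)\le-\|x\|^2$ on $\mathbf X$. This is the conclusion of~\cite[Theorem~4]{korda} without its $C^2$ assumption, with $V$ polynomial in $(x,\theta,t)$ instead of $x$. Example~\ref{ex:fail} shows that a polynomial in $x$ need not exist.
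\end{remark}

\subsection{Stability is not semidecidable at growth $\|x\|^2\log\|x\|$}
In the rest of this section, a \emph{rational ReLU loop} is a system $x^+=Ax+B\psi(x)$ with $F(0)=0$, where $\psi$ is a feedforward ReLU network and all matrices and biases are rational.

The undecidability theorem of~\cite{korda} rests on the result of~\cite{bbkt} that global asymptotic stability is undecidable for the rational ReLU loops $x^+=\sat(Dx)$. Such a loop is linear near the origin and enters a fixed cube in one step. Asymptotic stability is uniform on compact sets, so these loops are globally exponentially stable whenever they are globally asymptotically stable. By Theorem~\ref{thm:exact}, all their stable instances have certificates. Feasibility at a fixed degree is decidable by Tarski's theorem, so the degree in Theorem~\ref{thm:exact} has no bound computable from the data.

That argument leaves room for a hierarchy of SDPs certifying every asymptotically stable loop. We now exclude this, even for loops that miss quadratic growth by only a logarithm.

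\begin{theorem}\label{thm:hard}
There is a constant $c$ with the following property. Let $\mathcal A$ be an algorithm that takes a rational ReLU loop as input, may run forever, and accepts only globally attractive loops. Then $\mathcal A$ fails to accept some globally asymptotically stable rational ReLU loop with $n=6$ for which~\eqref{eq:lyap} has a continuous solution
\[
V(x)\le c\,\|x\|^2\log(2+\|x\|).
\]
\end{theorem}
\begin{proof}
The two-counter machines that never halt when started with empty counters do not form a recursively enumerable set~\cite{minsky}. It therefore suffices to compute, from a machine $\Mc$, a loop that has a nonzero periodic orbit if $\Mc$ halts and a function $V$ as stated otherwise.

We use expressions built from rational affine maps by $\min$, $\max$ and composition. Each can be converted to a ReLU network using $\max(a,b)=a+\relu(b-a)$ and $a=\relu(a)-\relu(-a)$. The plant is $x^+=u$. Simulation of machines by such maps is standard~\cite{ss}, and restarting the machine is a device used in~\cite{bbkpt,korda26}. We couple it to a timer of logarithmic duration.

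\emph{The machine.} Let the states be $1,\dots,Q$, with $1$ initial and $Q\ge2$ halting. Encode the configuration $(q,n_1,n_2)$ by $\xi=(q/Q,2^{-n_1},2^{-n_2})$, and let $\xi^0$ be the initial code. On codes, the indicator of $q=j$ is $\relu(1-|Q\xi_1-j|)$, and that of $n_i=0$ is $\relu(2\xi_{i+1}-1)$. The product of an indicator and a number in $[0,1]$ is their minimum. Hence the transition of $\Mc$ is computed on codes by an expression $G$, which we clip so that $G(\Rb^3)\subset[0,1]^3$.

Let $\chi(\xi)=\relu(1-|Q\xi_1-Q|)$ be the halting indicator and define, componentwise,
\[
\Gamma(\xi)=\max\big\{G(\xi)-2\chi(\xi),\ \min\{\xi^0,\ G(\xi)+2\chi(\xi)\}\big\}.
\]
For every $\xi\in\Rb^3$ we have $\Gamma(\xi)\in[0,1]^3$. Moreover, $\Gamma(\xi)=G(\xi)$ if $\chi(\xi)=0$, and $\Gamma(\xi)=\xi^0$ if $\chi(\xi)\ge\frac12$.

\emph{The loop.} The state $x=(b,a,s,\xi)\in\Rb^6$ consists of a budget, a timer, an alarm and the machine. With $\bar b=\relu(b)$, set
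\begin{align*}
b^+&=\relu(b-\relu(s)),\\
a^+&=\min\big\{\bar b,\ \max\{1,\min\{2a,\,2b-2a\}\}\big\},\\
s^+&=\min\{\bar b,\ 2\,\relu(s)+e\},\\
\xi^+&=\min\{\bar b,\ \Gamma(\xi)\},
\end{align*}
where
\[
e=\relu(2-b)+\min\{\relu(4a-2a^+),\ 2-2\chi(\xi)\}.
\]
Both terms of $e$ are nonnegative, and all components of $x^+$ lie in $[0,\bar b]$. Thus $F(0)=0$, the sequence $\bar b_k$ is nonincreasing, and $\|x_k\|^2\le6\|x_0\|^2$. From here on, subscripts denote time.

\emph{Suppose that $\Mc$ halts after $T\ge1$ steps.} Start from $x_0=(2^T,1,0,\xi^0)$. For $0\le k\le T$, induction gives $b_k=2^T$, $a_k=2^k$ and $s_k=e_k=0$, while $\xi_k$ is the code of the $k$th configuration. At $k=T$ the timer returns to $1$ and the machine returns to $\xi^0$. The orbit is periodic and nonzero.

\emph{Suppose that $\Mc$ does not halt.} Let $x_0$ be arbitrary and put $m=\lceil\log_2(2+\|x_0\|)\rceil$, so that $\bar b_0\le2^m$. We claim that $e_k\ge1$ for some $k\le2m+3$.

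Otherwise, for all $0\le k\le2m+3$ we have $b_k>1$, and hence $\xi_{k+1}=\Gamma(\xi_k)$ and $1\le a_{k+1}\le2^m$. At most one of these $k$ has $\chi(\xi_k)\ge\frac12$, because afterwards $\xi$ follows the exact computation from $\xi^0$, along which $\chi=0$. For every other $k$, the inequality $e_k<1$ forces $4a_k-2a_{k+1}<1$, that is,
\[
a_{k+1}-\tfrac12>2\big(a_k-\tfrac12\big).
\]
This holds for $m+1$ consecutive indices among $1,\dots,2m+3$. Starting from a value of at least $1$, the timer then exceeds $2^m$, a contradiction.

Fix $k\le2m+3$ with $e_k\ge1$. Induction on $j\ge0$ gives $s_{k+j+1}\ge\min\{\bar b_{k+j},2^j\}$. For $j=m$ we obtain $s_{k+m+1}\ge b_{k+m+1}$, so $b_{k+m+2}=0$ and $x_{k+m+3}=0$. The trajectory therefore vanishes from time $3m+6$ on.

It follows that $V(x)=\sum_k\|F^k(x)\|^2$ is locally a finite sum, and hence continuous. It satisfies~\eqref{eq:lyap} and $V(x_0)\le6(3m+6)\|x_0\|^2$, which is the required bound. Global asymptotic stability follows from Theorem~\ref{thm:suff}.
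\end{proof}

The theorem applies to every computable sequence of SDPs with rational data whose feasibility implies attractivity, since these can be decided one after another. No computable choice of lifting variables, multipliers or time horizons avoids it.

\subsection{Converse result below the logarithmic threshold}
The logarithm in Theorem~\ref{thm:hard} cannot be lowered. Any smaller order of growth already forces exponential stability, and hence a certificate. For the standard description, $u$ and $\lambda$ are continuous functions of $x$, so there is no loss in regarding a continuous solution of~\eqref{eq:lyap} as a function of $x$ alone.

\begin{theorem}\label{thm:gap}
For a rational ReLU loop, the following are equivalent:
\begin{enumerate}
\item The inequalities~\eqref{eq:lyap} have a continuous solution with $V(x)=o(\|x\|^2\log\|x\|)$ as $\|x\|\to\infty$.
\item The loop is globally exponentially stable.
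\item The program~\eqref{eq:sos}, with $\alpha=1$ and the description of Example~\ref{ex:polar}, has a solution of the form~\eqref{eq:form}.
\end{enumerate}
\end{theorem}
\begin{proof}
The implication $2\Rightarrow3$ follows from Theorem~\ref{thm:exact}, and $3\Rightarrow1$ holds because $p$ is bounded on $\Df$. Assume the first statement. By~\eqref{eq:sum}, $J(x):=\sum_k\|F^k(x)\|^2\le V(x)$, and by Theorem~\ref{thm:suff} the loop is globally asymptotically stable.

On a small ball around the origin, every neuron whose input is nonzero at $x=0$ keeps the sign of that input. Hence $F(sx)=sF(x)$ on this ball for $s\in[0,1]$. Trajectories starting close enough to the origin stay in the ball, so $J(sx)=s^2J(x)$ for all small $x$. Since $J$ is bounded on bounded sets, the function
\[
\kappa(r)=\sup_{0<\|x\|\le r}J(x)/\|x\|^2
\]
is finite. By hypothesis, $\kappa(r)=o(\log r)$.

For $N\ge1$, let
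\[
E_N=\big\{x\ne0\ \big|\ \|F^k(x)\|_\infty\ge\tfrac12\|x\|_\infty,\ k=1,\dots,N\big\}.
\]
On this set $J(x)\ge N\|x\|^2/(4n)$. We claim that there is $K>1$, independent of $N$, such that every nonempty $E_N$ contains a point of norm at most $K^N$.

Take $\bar x\in E_N$. We may assume $\|\bar x\|_\infty\ge1$, since otherwise any $K\ge\sqrt n$ works. Record an activation pattern for each of the first $N$ steps from $\bar x$. For each $0\le k\le N$, record also a signed coordinate attaining $\|F^k(\bar x)\|_\infty$. Consider the points $x$ that are compatible with these records, in the sense of non-strict inequalities, and that satisfy $\|x\|_\infty\ge1$ and the inequalities defining $E_N$. They form a polyhedron that contains $\bar x$ and lies in $E_N$.

Each step applies one of finitely many rational affine maps, and each neuron input is one of finitely many rational affine functions of the current state. After clearing denominators, the polyhedron is therefore given by inequalities with integer data bounded by $K_0^N$, where $K_0>1$ depends only on the loop. A minimal face of a nonempty polyhedron is the solution set of some of its inequalities taken as equations~\cite[Chapter~8]{schrijver}. By Cramer's rule, that face has a point whose coordinates are bounded by $n!\,K_0^{nN}$. This proves the claim.

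If $E_N\ne\emptyset$, the claim gives $N/(4n)\le\kappa(K^N)$. Since $\kappa(K^N)=o(N)$, some $E_N$ is empty. Every state then has its maximum norm halved within $N$ steps. In between, the norm grows by at most $L^N$, where $L\ge1$ is a Lipschitz constant of $F$ in that norm. Hence $\|x_k\|_\infty\le2L^N2^{-k/N}\|x_0\|_\infty$.
\end{proof}

\section{Performance analysis}\label{sec:perf}
The same construction gives exact performance bounds. Consider
\begin{equation}\label{eq:dist}
x^+=F(x,w):=f(x,\psi(x),w),\qquad y=f_y(x),
\end{equation}
with an unconstrained disturbance $w$. Let $\gamma^\star$ be the infimum of those $\gamma\ge0$ for which there is a constant $c$ such that
\begin{equation}\label{eq:gain}
\sum_k\|y_k\|^2\le\gamma\sum_k\|w_k\|^2+c\|x_0\|^2
\end{equation}
for all $x_0$ and all square-summable $w$.

The number $\sqrt{\gamma^\star}$ is at least the gain from $x_0=0$ considered in~\cite{korda}. The two agree if every state $x$ can be reached from the origin with input energy $O(\|x\|^2)$, as one sees by concatenating inputs. This is the case, for example, when $F(x,w)=F(x,0)+w$.

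Let $\Sf$ be the set of Lemma~\ref{lem:cert} for $H=(F,f_y)$, $v=(x,w)$, $z=(x^+,y)$, $v_1=x$ and $v_2=x^+$. Put $V=\|x\|^2p(\theta_1,t_1)$ and $V^+=\|x^+\|^2p(\theta_2,t_2)$. Let $\gamma_d$ be the infimum of $\gamma\ge0$ subject to
\begin{equation}\label{eq:sosgain}
V-V^+-\|y\|^2+\gamma\|w\|^2\in\Qc(\Sf),\qquad V\in\Qc(\Sf),
\end{equation}
with $p$ and all multipliers of degree at most $d$. This is an SDP.

\begin{theorem}\label{thm:gain}
Let $(F,f_y)$ be globally Lipschitz, semialgebraic and zero at the origin, and let $x^+=F(x,0)$ be globally exponentially stable. Then $\gamma^\star<\infty$ and $\gamma_d\downarrow\gamma^\star$.
\end{theorem}
\begin{proof}
Summing~\eqref{eq:sosgain} along a trajectory gives~\eqref{eq:gain}, so $\gamma_d\ge\gamma^\star$. It remains to prove that $\gamma^\star$ is finite and that every $\gamma>\gamma^\star$ is feasible at some degree.

Write $F_0=F(\cdot,0)$ and choose $M\ge1$ with $\|F_0^M(x)\|\le\|x\|/2$ for all $x$. The function $U(x)=\sum_{k<M}\|F_0^k(x)\|$ is Lipschitz, with $U(0)=0$, $U(x)\ge\|x\|$ and $U(F_0(x))\le U(x)-\|x\|/2$. Thus $U(F(x,w))\le\beta U(x)+c_0\|w\|$ for some $\beta<1$ and $c_0$. Young's convolution inequality yields
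\begin{equation}\label{eq:iss}
\sum_k\|x_k\|^2\le c_1\Big(\|x_0\|^2+\sum_k\|w_k\|^2\Big).
\end{equation}
In particular, $\gamma^\star<\infty$.

Fix $\gamma>\gamma'>\gamma^\star$ and $\epsilon>0$ with $3\epsilon(c_1+1)\le\gamma-\gamma'$. Put
\[
\ell(x,w)=\|f_y(x)\|^2-\gamma\|w\|^2+2\epsilon(\|x\|^2+\|w\|^2).
\]
Apply~\eqref{eq:iss}, and~\eqref{eq:gain} with $\gamma'$, to inputs that vanish from time $m$ on. This gives a constant $c$ such that, for all $m$ and all trajectories,
\begin{equation}\label{eq:energy}
\sum_{k<m}\ell(x_k,w_k)\le c\|x_0\|^2-\epsilon\sum_{k<m}(\|x_k\|^2+\|w_k\|^2).
\end{equation}
Let $S_N(x)$ be the supremum of the left side over all inputs and all $0\le m\le N$, with $x_0=x$. Then $S=\sup_NS_N$ is the available storage of Willems~\cite{willems}. By its definition and~\eqref{eq:energy},
\[
0\le S(x)\le c\|x\|^2,\qquad S(x)\ge\ell(x,w)+S(F(x,w)).
\]

Only nonnegative sums matter in these suprema. For them, \eqref{eq:energy} gives
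\[
\sum_{k<m}(\|x_k\|^2+\|w_k\|^2)\le(c/\epsilon)\|x\|^2.
\]
If $m>N$, some $j<N$ therefore has $\|x_j\|^2\le c\|x\|^2/(\epsilon N)$. Splitting the sum at $j$ and bounding its tail by $c\|x_j\|^2$, we obtain
\begin{equation}\label{eq:tail}
0\le S(x)-S_N(x)\le\frac{c^2}{\epsilon N}\|x\|^2.
\end{equation}

In $S_N(r\theta)$ we may likewise restrict the inputs to $w_k=rb_k$ with $\|b_k\|^2\le c/\epsilon$. For $k\le N$, the vectors $x_k/r$ and $f_y(x_k)/r$ are then bounded and Lipschitz in $\theta$, uniformly in $r$ and the $b_k$. Hence $S_N(r\theta)/r^2$ is bounded and uniformly Lipschitz in $\theta$. It is semialgebraic by the Tarski--Seidenberg theorem. By Lemma~\ref{lem:ext} and the uniform estimate~\eqref{eq:tail}, $S(r\theta)/r^2$ extends to a continuous function $P\ge0$ on $\Df$.

Let $L>0$ be a Lipschitz constant of $F$, and choose a polynomial $p$ with $P<p<P+\epsilon/L^2$ on $\Df$. Then
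\[
V-V^+-\|y\|^2+\gamma\|w\|^2\ge\epsilon(\|x\|^2+\|w\|^2)\qquad\text{on }\Sf.
\]
Lemma~\ref{lem:cert} gives the first inclusion in~\eqref{eq:sosgain}. The second follows from $p>0$, as at the end of the proof of Theorem~\ref{thm:exact}.
\end{proof}

\end{document}
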